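# A Decomposition Theorem with Applications to Statistical Queries: Composition Can First Fail at Any Fixed Arity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that composition does not preserve distribution-free learnability from statistical queries, and that the failure can begin at any prescribed constant number of concepts. For every constant $m$ there is a class $\mathcal C$ over $\{0,1\}^n$, of VC-dimension at most 2, such that all boolean functions of $m$ concepts from $\mathcal C$ are learnable with polynomially many queries of inverse polynomial tolerance, while unions of $m+1$ concepts require $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$. The bound is unconditional, and $\mathcal C$ meets all the hypotheses of the composition theorem of Ben-David, Bshouty and Kushilevitz. No such class has VC-dimension 1.

The main tool is a decomposition theorem. For every constant $m$, the concepts of any polynomial-time evaluable class can be cut into $m+1$ pieces each, so that every function of $m$ pieces is learnable in polynomial time, given a public random string, from statistical queries and from equivalence queries. Assuming one-way functions secure against circuits, we also determine exactly when polynomial-time learnability (with advice) of one family of compositions implies that of another composition, for classes containing the constants.

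## 1 Introduction

A learner in Kearns's *statistical query* (SQ) model [Kea98] sees approximate averages over the examples, rather than the examples themselves. Such learners tolerate classification noise and can be made locally private [KLNRS11]. The model captures most known learning techniques, and it admits unconditional lower bounds.

A basic question about any learning model is whether learners can be composed. Let $\mathcal C^m$ be the class of all boolean functions of $m$ concepts from $\mathcal C$, and let $\mathcal C^\star=\bigcup_m\mathcal C^m$. Ben-David, Bshouty and Kushilevitz [BBK97] proved that $\mathcal C^\star$ is efficiently learnable from equivalence queries whenever $\mathcal C$ has an efficient "simple" learner. This is a learner that stores $O(1)$ examples and few bits, and whose hypotheses have constant VC-dimension. Their main application was to geometric classes that had earlier been learned, in the presence of noise, by statistical methods [BGMST96]. This suggests two improvements. Does the theorem also preserve SQ learnability? And can simplicity be replaced by learnability of $\mathcal C$, or at least of $\mathcal C^m$ for some large constant $m$?

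We answer the first question negatively without assumptions, and the second negatively unless all polynomial-size circuits are learnable. There are three results.

- **Decomposition (Theorem 1).** Fix a function $f$ that depends on all of its $m+1$ variables. Every polynomial-time evaluable class is contained in the $f$-compositions of a class $\mathcal C$ for which all of $\mathcal C^m$ is learnable in polynomial time, both from statistical queries and from equivalence queries.
- **An unconditional lower bound (Theorem 2).** For every constant $m$ there is a class of VC-dimension at most 2, with a simple learner, for which $\mathcal C^m$ is efficiently SQ learnable and unions of $m+1$ concepts are exponentially hard. Dimension 2 is best possible (Theorem 5).
- **A classification (Theorem 4).** Assume one-way functions secure against circuits, and consider classes that contain the constants. Efficient learnability of the compositions by a set of operations implies that of the compositions by a non-constant $f$ only when $f$ or its negation arises from one of the operations by substituting variables and constants.

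Our classes and algorithms use advice of polynomial length. In the first two results the advice is just a random string. The degrees of the polynomial bounds depend on $m$.

Earlier general results on composition are mostly positive. Composing a fixed number of concepts increases the VC and Littlestone dimensions by at most a constant factor, and preserves private learnability in the central model [ABMS20, GGKM21]. Efficient PAC learners can be composed under one-sidedness conditions [KLV94]. The SQ lower bounds of [KS07, Tie24] for intersections of halfspaces become superpolynomial only when the number of halfspaces grows. For two concepts, sign-rank can grow quasipolynomially under intersection [BMT19], but large sign-rank does not imply SQ hardness [Pat26]. The XOR of two learnable functions has also been conjectured to be pseudorandom [BIPSW18], but one of the two is a parity, and parities are already SQ hard. We know of no earlier proof that distribution-free SQ learnability fails to be closed under a fixed boolean operation.

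Our construction colors the domain so that any sufficiently spread distribution that misses a color reveals the description of the target through its low-degree moments. Planting a description where only some learners can read it is an old idea [Blu94, DGR99, ELSW07]. Here it has to be readable from averages, under every distribution, and when several descriptions are mixed. We combine three known tools: soft-decision list decoding [GS99, KV03], the argument behind the level-$k$ inequalities [OD14], and the principle that matching moments fools halfspaces (as in [DGJSV10]). The hard class in Theorem 2 is Feldman's class of lines [Fel17].

**Organization:** Section 2 contains definitions and known facts. Section 3 proves the decomposition theorem, and Section 4 applies it to lines. Section 5 gives the classification. Appendix A treats VC-dimension 1.

## 2 Preliminaries

### 2.1 Classes and Compositions

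The domain is $X=\{0,1\}^n$, and we identify a concept with its set of positive points. A class $\mathcal B=\{c_s\}$ is *evaluable* if it is indexed by strings $s$ of length polynomial in $n$, called *keys*, and $c_s(x)$ is computable in polynomial time from $s$ and $x$. All algorithms may use polynomial-length advice that depends only on $n$.

For a boolean function $f$ of $k$ variables, let
$$f(\mathcal C)=\{f(g_1,\dots,g_k):g_1,\dots,g_k\in\mathcal C\}.$$
Thus $\mathcal C^m$ is the union of $f(\mathcal C)$ over all $f$ of $m$ variables. We write $[a]=\{1,\dots,a\}$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 The Learning Models

Let $F$ be the target. An *equivalence query* [A88] presents a hypothesis, and receives either YES or a point where the hypothesis differs from $F$. Following [BBK97], a learner is $(k_1,k_2)$-*space bounded* if it keeps only $k_1$ past examples and $k_2$ bits between queries. It is *simple* if $k_1=O(1)$, $k_2=O(\log\log|X|)$, and its hypothesis class has VC-dimension $O(1)$.

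In the SQ model there is also an arbitrary unknown distribution $\mathcal D$ on $X$. A query of *tolerance* $\tau$ is a function $\psi:X\times\{0,1\}\to[-1,1]$. The answer is a number within $\tau$ of $\mathbf E_{x\sim\mathcal D}\,\psi(x,F(x))$. Given $\epsilon$, the learner must find a hypothesis of error at most $\epsilon$ under $\mathcal D$.

A learner is *efficient* if its queries and hypotheses are circuits and its running time is polynomial in $n$. In the SQ model, the time and $1/\tau$ must be polynomial in $n$ and $1/\epsilon$. An efficient learner in either model yields an efficient PAC learner [A88, Kea98].

### 2.3 Polynomials and Moments

We use two published results.

**List decoding [GS99].** Given $J$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, one can list all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{nJ}$ of the points. This takes deterministic time polynomial in $n$, $J$ and $|\mathbb F|$. The points may share first coordinates.

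**Hypercontractivity [OD14, Theorem 9.21].** If $Q$ is a polynomial of degree at most $D$ in independent uniform signs and $p\ge2$, then $(\mathbf E|Q|^p)^{1/p}\le(p-1)^{D/2}(\mathbf EQ^2)^{1/2}$.

Cut the real line at the points $1,\dots,a-1$ into $a$ intervals. A *box* in $\mathbb R^j$ is a product of $j$ of these intervals.

**Claim 1** *For all $a,m\ge1$ there is an integer $D\ge1$ with the following property. Let $1\le j\le m$, and let $Z$ be a finitely supported random vector in $\mathbb R^j$ whose mixed moments of degree at most $D$ are within $1/D$ of those of a standard Gaussian vector. Then $Z$ falls in each box with positive probability.*

**Proof:** Otherwise there is a counterexample for every $D$. Along a subsequence, $j$ and the missed box are fixed. Each moment converges to its Gaussian value, so the vectors converge in distribution to the Gaussian, by the method of moments and the Cramér–Wold theorem [Bil95, Sections 29–30]. The interior of the box is an open set of positive Gaussian measure. Its probability is therefore eventually positive, a contradiction. $\square$

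## 3 The Decomposition Theorem

**Theorem 1** *Let $m\ge1$ be a constant, let $f:\{0,1\}^{m+1}\to\{0,1\}$ depend on all of its variables, and let $\mathcal B$ be an evaluable class. There is an evaluable class $\mathcal C$ over the same domain, determined by a seed of polynomial length, such that:*

1. *$\mathcal B\subseteq f(\mathcal C)$.*
2. *For large $n$ and all but a $2^{-n}$ fraction of the seeds, $\mathcal C^m$ is efficiently learnable, given the seed, both from equivalence queries and from statistical queries.*

*If $f$ is OR, then $\mathcal C$ is obtained by partitioning each $c_s\in\mathcal B$ into $m+1$ pieces.*

**Proof:** We begin with an outline. Each key $s$ defines a coloring $\chi_s$ of $X$. The $i$-th piece of $c_s$ will depend on $c_s(x)$ only at points of color $i$. A function of $m$ pieces omits a piece of each key that it involves, and so it ignores a color of each key. It therefore agrees with a simpler function wherever all the ignored colors occur together. The points of disagreement miss this combination of colors, which distorts their moments. From the distortion we decode one of the keys, and then we repeat.

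We treat keys of length $n$. For keys of another length $\ell$, use the coloring for length $\max(n,\ell)$, pad points and keys with zeros before coloring, and discard decoded strings that are not padded keys. For use in Section 5 we allow any constant number $a$ of colors. Constants in asymptotic notation depend only on $a$ and $m$, and $n$ is large.

**The coloring.** Take $D$ from Claim 1. Let $r$ be the least power of 4 with $r\ge n^{D+2}$, and let $\mathbb F$ be the field of size $r$. Regard a key $s$ as the coefficient vector of a polynomial of degree less than $n$, and let $G_s\subseteq\mathbb F^2$ be its graph. Then $|G_s|=r$, and $|G_s\cap G_{s'}|<n$ for $s\ne s'$.

Let $\mathcal I$ be the family of nonempty subsets of $\mathbb F^2$ of size at most $D$. Put $N=|\mathcal I|$ and $T=N^2$. Both are polynomial in $n$, and $T\ge r^D$.

The seed consists of an independent random polynomial of degree less than $N$ over $GF(2^n)$ for each $e\in\mathbb F^2$. Let $u_e(x)\in\{-1,1\}$ encode the first bit of the value of that polynomial at $x$. The vectors $u(x)=(u_e(x))_e$, for $x\in X$, are uniform and $N$-wise independent. Define
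$$Z_s(x)=\frac1{\sqrt r}\sum_{e\in G_s}u_e(x),\qquad u_I(x)=\prod_{e\in I}u_e(x).$$
The color $\chi_s(x)\in[a]$ is the index of the interval of Section 2.3 that contains $Z_s(x)$. It is computable in polynomial time.

A distribution $\mu$ on $X$ is *spread* if no point has probability above $1/T$. A *profile* of $\mu$ is a rational vector $\rho=(\rho_I)_{I\in\mathcal I}$ with $|\rho_I-\mathbf E_\mu u_I|\le1/T$ for all $I$. The first claim contains our only use of the randomness of the seed.

**Claim 2** *For all but a $2^{-n}$ fraction of the seeds, every profile $\rho$ of every spread distribution satisfies $\|\rho\|=O(n^{D/2})$.*

**Proof:** For a unit vector $\alpha\in\mathbb R^{\mathcal I}$ let $Q_\alpha(x)=\sum_I\alpha_Iu_I(x)$. Put $B=2(2n)^{D/2}$. For fixed $x$ and a random seed, $\mathbf EQ_\alpha(x)^2=1$. Hypercontractivity with $p=2n$ and Markov's inequality give
$$\Pr[|Q_\alpha(x)|>B]\le2^{-2n}.$$
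By $N$-wise independence, the probability that $N$ or more points have $|Q_\alpha(x)|>B$ is at most $2^{nN}2^{-2nN}=2^{-nN}$.

Fix a $\frac12$-net of the unit sphere with at most $5^N$ elements. Except with probability $(5\cdot2^{-n})^N\le2^{-n}$, every $\alpha$ in the net has fewer than $N$ such points. We always have $|Q_\alpha(x)|\le\sqrt N$. Hence, for every spread $\mu$ and every $\alpha$ in the net,
$$\sum_I\alpha_I\,\mathbf E_\mu u_I=\mathbf E_\mu Q_\alpha\le B+N^{3/2}/T\le B+1.$$
So the vector $(\mathbf E_\mu u_I)_I$ has norm at most $2(B+1)$. A profile is within distance $\sqrt N/T\le1$ of this vector. $\square$

Fix such a seed from now on. Put $\Lambda=\sqrt n\,(1+\ln r)$.

**Claim 3** *Given a rational vector $y$ indexed by $\mathbb F^2$, one can compute in polynomial time a list containing every key $s$ with $|\sum_{e\in G_s}y_e|>\Lambda\|y\|$.*

**Proof:** Sort the points by decreasing $|y_e|$. For each $J\le r^2$, run list decoding on the first $J$ points. Suppose that $s$ is never listed, and that the $i$-th point $e$ of $G_s$ in the sorted order has rank $J$. Then $i\le\sqrt{nJ}$, so
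$$|y_e|\le\|y\|/\sqrt J\le\sqrt n\,\|y\|/i.$$
Summing over $i\le r$ gives at most $\Lambda\|y\|$. $\square$

Given $\rho$ and a set $I\subseteq\mathbb F^2$ with $0\le|I|<D$, define a vector $y^I$ by $y^I_e=\rho_{I\cup\{e\}}$ for $e\notin I$ and $y^I_e=0$ for $e\in I$. The procedure $Decode(\rho)$ applies Claim 3 to every $y^I$ and returns the union of the lists. It runs in polynomial time. The next claim is the heart of the proof.

**Claim 4** *Let $\mu$ be spread, and let $s_1,\dots,s_j$ be distinct keys, where $1\le j\le m$. Suppose that $(\chi_{s_1}(x),\dots,\chi_{s_j}(x))$ misses some value of $[a]^j$ on the support of $\mu$. Then, for every profile $\rho$ of $\mu$, the list $Decode(\rho)$ contains one of $s_1,\dots,s_j$.*

**Proof:** Suppose that it contains none of them. We show that under $\mu$ every mixed moment of $(Z_{s_1},\dots,Z_{s_j})$ of degree $d\le D$ is within $o(1)$ of the Gaussian moment, uniformly in $\mu$, $\rho$ and the keys. By Claim 1 no box is then missed, a contradiction.

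Fix indices $i_1,\dots,i_d\in[j]$. Let $\mathbf e=(e_1,\dots,e_d)$ range over $G_{s_{i_1}}\times\dots\times G_{s_{i_d}}$, and let $I(\mathbf e)$ be the set of elements occurring in $\mathbf e$ an odd number of times. Since $u_e^2=1$,
$$\mathbf E_\mu\prod_{t=1}^dZ_{s_{i_t}}
=r^{-d/2}\,\#\{\mathbf e:I(\mathbf e)=\emptyset\}
+r^{-d/2}\sum_{\mathbf e:\,I(\mathbf e)\ne\emptyset}\rho_{I(\mathbf e)}
+O(r^{d/2}/T).\tag{1}$$
The last term is $o(1)$. Group the tuples by their *pattern*, the partition of $[d]$ into blocks of equal entries. There are $O(1)$ patterns.

The first term of (1) involves the patterns whose blocks all have even size. There are three kinds.

- A pattern with fewer than $d/2$ blocks has at most $r^{d/2-1}$ tuples.
- A perfect matching that pairs positions of two different keys has at most $nr^{d/2-1}$ tuples.
- A perfect matching that pairs only positions of equal keys has $(1-o(1))r^{d/2}$ tuples.

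The number of matchings of the last kind is exactly the Gaussian moment. So the first term is that moment plus $o(1)$.

For the second term, fix a pattern with $v$ even blocks and $w\ge1$ odd blocks. Note that $2v+w\le d$. Each block takes at most $r$ values.

Suppose first that no block is a singleton. Then $2v+3w\le d$. Each set $I$ arises from at most $w!$ assignments to the odd blocks. Applying Cauchy–Schwarz to these assignments bounds the absolute value of the sum over the pattern by
$$r^v\,r^{w/2}\sqrt{w!}\,\|\rho\|=O(r^{d/2-1}\|\rho\|).$$

Now suppose that some block is a singleton, with key $s_i$. Fix the values of all other blocks, and let $I$ be the set of values of the other $w-1$ odd blocks. The remaining sum is $\sum_{e\in G_{s_i}}y^I_e$, with the terms at the values of the even blocks removed. Since $s_i$ was not listed, its absolute value is at most $(\Lambda+D)\|y^I\|$. The sum of $\|y^I\|^2$ over the assignments to the other odd blocks is at most $w!\,\|\rho\|^2$. By Cauchy–Schwarz, the sum over the pattern has absolute value at most
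$$(\Lambda+D)\,r^v\,r^{(w-1)/2}\sqrt{w!}\,\|\rho\|=O(\Lambda\,r^{(d-1)/2}\|\rho\|).$$

By Claim 2 and the choice of $r$, the second term of (1) is therefore $O(\Lambda n^{D/2}/\sqrt r)=O(\log n/\sqrt n)=o(1)$. $\square$

**The learner.** Let $F$ be the target. The two learning models differ only in the following subroutine.

**Claim 5** *In each model there is an efficient procedure $Patch(\theta)$ which, given a circuit $\theta$, either completes the learning task or returns a profile of a spread distribution supported on $\{x:F(x)\ne\theta(x)\}$.*

**Proof:** With equivalence queries, repeatedly ask about $\theta$ with its values flipped at the counterexamples received during this call. Each counterexample is a new point where $F\ne\theta$. Either the answer YES arrives, or we collect $T$ points and compute the profile of the uniform distribution on them.

With statistical queries, use tolerance $\tau=\epsilon/(8T)$. Let $\nu$ be the restriction of the measure $\mathcal D$ to $\{F\ne\theta\}$. We find its heavy points by a prefix search. Starting from the empty prefix, extend each retained prefix by one bit in both ways, and retain the extensions whose estimated $\nu$-mass is at least $2\tau$. A retained extension has mass at least $\tau$, so there are at most $1/\tau$ of each length. The final set $W$ contains every point of mass at least $3\tau$, and $F\ne\theta$ on $W$.

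Flipping $\theta$ on $W$ gives a hypothesis of error $p=\nu(X\setminus W)$. Estimate $p$. If the estimate is at most $3\epsilon/4$, output this hypothesis, whose error is at most $\epsilon$.

Otherwise $p>\epsilon/2$. Let $\mu$ be $\nu$ restricted to $X\setminus W$ and normalized. It is spread, because $3\tau/p<1/T$. Each $\mathbf E_\mu u_I$ is the quotient by $p$ of a quantity that can be queried and has absolute value at most $p$. The quotient of the two estimates has error at most $2\tau/(p-\tau)\le1/T$, so these quotients form a profile. $\square$

Write $\omega_s(x)=(\chi_s(x),c_s(x))$. Call $F$ *$m$-deficient* if
$$F(x)=h(\omega_{s_1}(x),\dots,\omega_{s_j}(x))$$
for distinct keys $s_1,\dots,s_j$, with $0\le j\le m$, and each $s_i$ has an *ignored color* $\kappa_i$. This means that changing the $i$-th argument of $h$ from $(\kappa_i,0)$ to $(\kappa_i,1)$ never changes its value.

The learner calls $Search(\emptyset)$. For a set $A$ of keys, $Search(A)$ goes over the $O(1)$ boolean functions $\theta$ of the tuple $(\omega_s(x))_{s\in A}$, and does the following for each.

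1. Run $Patch(\theta)$. If it completes the task, halt. Otherwise let $\rho$ be its output.
2. If $|A|<m$, call $Search(A\cup\{s\})$ for every $s\in Decode(\rho)\setminus A$.

**Claim 6** *In both models, this algorithm efficiently learns every $m$-deficient function.*

**Proof:** The recursion has depth at most $m$ and polynomial branching, so it is efficient. By Claim 5, any hypothesis that it outputs is acceptable. Suppose that it ends without an output. Let $S=\{s_1,\dots,s_j\}$, and let $A$ be a largest subset of $S$ on which $Search$ is called.

Let $\theta$ be obtained from $h$ by fixing the $i$-th argument to $(\kappa_i,0)$ for every $s_i\notin A$. This function is tried in $Search(A)$, and $Patch(\theta)$ returns a profile of a spread distribution on $\{F\ne\theta\}$. In particular $\theta\ne F$, so $A\ne S$.

If $\chi_{s_i}(x)=\kappa_i$ for all $s_i\in S\setminus A$, then $F(x)=\theta(x)$. The distribution therefore misses this tuple of colors. By Claim 4, Step 2 adds to $A$ a key of $S\setminus A$. This contradicts the choice of $A$. $\square$

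**The pieces.** Take $a=m+1$. Since $f$ depends on its $i$-th variable, there are vectors $z^{i,0},z^{i,1}\in\{0,1\}^{m+1}$ that differ only in coordinate $i$ and satisfy $f(z^{i,b})=b$. Define
$$(g_{s,1}(x),\dots,g_{s,m+1}(x))=z^{\chi_s(x),\,c_s(x)},$$
and let $\mathcal C$ consist of all the functions $g_{s,i}$. Then $f(g_{s,1},\dots,g_{s,m+1})=c_s$, which is part 1.

Consider a function of $m$ members of $\mathcal C$. It involves at most $m$ keys, and for each of these keys $s$ it omits some $g_{s,i}$. The vectors $z^{i,0}$ and $z^{i,1}$ agree in all other coordinates, so $i$ is an ignored color of $s$. The function is thus $m$-deficient, and Claim 6 gives part 2.

If $f$ is OR, then $z^{i,0}$ is the zero vector and $z^{i,1}$ is the $i$-th unit vector. So $g_{s,i}$ is the set of points of $c_s$ of color $i$. $\square$

**Remark:** Take $\mathcal B$ to be the circuits of any fixed polynomial size. The theorem shows that if, for some constant $m$, efficient learnability of $\mathcal C^m$ from equivalence queries always implied that of $\mathcal C^{m+1}$, then all polynomial-size circuits would be efficiently learnable.

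## 4 An Unconditional Lower Bound in VC-Dimension Two

Let $n$ be even, let $K$ be the field of size $q=2^{n/2}$, and identify $X$ with the plane $K^2$. For $s=(\alpha,\beta)\in K^2$, let $c_s$ be the line $\{(\xi,\alpha\xi+\beta):\xi\in K\}$. Apply Theorem 1 to the class of these lines, with $f$ the OR of $m+1$ variables. This cuts each line into $m+1$ pieces. Let $\mathcal C$ be the class of pieces, for a seed that satisfies part 2.

We first check that the composition theorem of [BBK97] applies to $\mathcal C$.

**Claim 7** *The class $\mathcal C$ is efficiently learnable with $m+3$ equivalence queries by a $(2,O(1))$-space bounded algorithm, using a hypothesis class $\mathcal H\supseteq\mathcal C$ of VC-dimension at most 2.*

**Proof:** Ask about the empty set, and then about the singleton containing the first counterexample. Unless one of these is the target, we hold two positive points, and they determine the line. Try its $m+1$ pieces in turn, keeping a counter.

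Let $\mathcal H$ consist of the pieces, the singletons and the empty set. Distinct members of $\mathcal H$ share at most one point. Shattering three points would require a member containing all three and another containing exactly two, which is impossible. $\square$

The SQ hardness of lines is due to Feldman [Fel17], who worked over prime fields. We include a short proof of the version that we need.

**Claim 8** *Consider a randomized SQ algorithm, with unlimited computation, that makes at most $2^{n/8}$ queries of tolerance at least $2^{-n/8}$. For some line, distribution and valid oracle, it achieves error below $\frac12-2^{-n/8}$ with probability at most $2^{1-n/8}$.*

**Proof:** Let $\mathcal D_s$ put half of its mass uniformly on $c_s$ and half uniformly on the complement. The *reference value* of a query is its expectation on a uniform point with an independent uniform label. The oracle returns the reference value whenever that is a valid answer, and the true value otherwise.

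Choose $s$ uniformly. The values $\alpha\xi+\beta$, for $\xi\in K$, are uniform and pairwise independent. So for any $\varphi:X\to[-1,1]$, the difference between its average on $c_s$ and its average on $X$ has mean square at most $1/q$. The corresponding difference for the complement of $c_s$ is smaller in absolute value by a factor of $q-1$. Hence the difference between the true and reference values of a fixed query has mean square at most $1/q$. Its absolute value exceeds $2^{-n/8}$ with probability at most $2^{-n/4}$.

Fix the coins of the algorithm and run it on reference values. Regard the error of its output as one more query, whose reference value is $\frac12$. Except with probability $(2^{n/8}+1)2^{-n/4}\le2^{1-n/8}$ over $s$, all these queries have true values within $2^{-n/8}$ of their reference values. In that event this run is the actual run, and the error is at least $\frac12-2^{-n/8}$. Averaging over the coins and then choosing $s$ proves the claim. $\square$

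Combining these facts gives the lower bound.

**Theorem 2** *For every constant $m\ge1$ there is a class $\mathcal C$ over $\{0,1\}^n$, defined for all large even $n$, with the following properties. The algorithms in parts 1 and 2 use the seed as advice.*

1. *$\mathcal C$ has VC-dimension at most 2 and an efficient simple learner. Hence $\mathcal C^\star$ is efficiently learnable from equivalence queries.*
2. *$\mathcal C^m$ is efficiently learnable from statistical queries under every distribution.*
3. *Learning unions of $m+1$ disjoint members of $\mathcal C$, even to error below $\frac12-2^{-n/8}$ with constant success probability, requires more than $2^{n/8}$ statistical queries or tolerance below $2^{-n/8}$.*

**Proof:** Part 1 follows from Claim 7 and the composition theorem of [BBK97]. Part 2 follows from Theorem 1. Each line is the disjoint union of its $m+1$ pieces, so Claim 8 gives part 3. $\square$

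If we give up the bound on the VC-dimension, the union can be replaced by any operation.

**Corollary 3** *Let $f$ depend on all of its $m+1\ge2$ variables. There is a class $\mathcal C$ such that $\mathcal C^m$ is efficiently SQ learnable, while $f(\mathcal C)$ requires $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$. In particular, distribution-free SQ learnability is closed under none of the union, the intersection and the XOR of two concepts.*

**Proof:** Apply Theorem 1 to $f$ and the class of lines, and use Claim 8. $\square$

## 5 Extensions

So far we have compared compositions by their arity. Under a cryptographic assumption we can compare arbitrary operations.

A function $f(y_1,\dots,y_t)$ is a *projection* of $h$ if it is obtained by replacing each argument of $h$ by some $y_i$ or by a constant. For a set $\mathcal O$ of boolean functions, possibly infinite, let $\mathcal O(\mathcal C)=\bigcup_{h\in\mathcal O}h(\mathcal C)$. A learner for $\mathcal O(\mathcal C)$ is told the arity $k$ of $h$, but not $h$ itself, and its resources may also be polynomial in $k$.

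**Theorem 4** *Assume that there are one-way functions secure against polynomial-size circuits. Let $\mathcal O$ be a set of boolean functions, and let $f$ be a non-constant boolean function. In each of the equivalence query, SQ and PAC models (with advice), the following are equivalent.*

1. *For every evaluable class $\mathcal C$ containing both constants, efficient learnability of $\mathcal O(\mathcal C)$ implies efficient learnability of $f(\mathcal C)$.*
2. *$f$ or $1-f$ is a projection of a member of $\mathcal O$.*

*When they fail, there is a counterexample $\mathcal C$ of constant VC-dimension.*

**Proof:** If $f$ or $1-f$ is a projection of $h\in\mathcal O$, then $f(\mathcal C)$ or the class of its complements is contained in $h(\mathcal C)$. So 2 implies 1. Assume now that 2 fails, and let $t$ be the arity of $f$.

*The class.* By [HILL99, GGM86], there are a pseudorandom generator $\Gamma:\{0,1\}^n\to\{0,1\}^{3n}$ and pseudorandom functions $c_s:\{0,1\}^n\to\{0,1\}$ with $n$-bit keys. We use Naor's commitment scheme [Nao91]. Fix as advice a string $R\in\{0,1\}^{3n}$ that is not of the form $\Gamma(v)\oplus\Gamma(v')$. A *tag* for $s$ is a string
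$$w=(\Gamma(v_1)\oplus s_1R,\ \dots,\ \Gamma(v_n)\oplus s_nR),$$
where $s_i$ now denotes the $i$-th bit of $s$. By the choice of $R$, a tag determines its key. For each fixed $s$, a tag with random $v_1,\dots,v_n$ is computationally indistinguishable from a uniform string.

Use the coloring of Section 3 with $m=1$ and with one color for each pair $(z^0,z^1)\in f^{-1}(0)\times f^{-1}(1)$. The new domain consists of the pairs $(w',x)\in\{0,1\}^{3n^2}\times\{0,1\}^n$. For a tag $w$ with key $s$, define concepts $g_{w,1},\dots,g_{w,t}$ that vanish when $w'\ne w$ and satisfy
$$(g_{w,1}(w,x),\dots,g_{w,t}(w,x))=z^{c_s(x)},\qquad\text{where }(z^0,z^1)=\chi_s(x).$$
Let $\mathcal C$ consist of these concepts and the two constants. It is evaluable. Each point is positive for at most $t+1$ concepts, so the VC-dimension is at most $1+\log_2(t+1)$.

*Hardness of $f(\mathcal C)$.* We have $f(g_{w,1},\dots,g_{w,t})(w,x)=c_s(x)$. Choose $s$ and its tag $w$ at random, and draw examples $(w,x)$ with $x$ uniform. An efficient PAC learner with error and failure probability $1/4$ predicts the label of a fresh example with probability at least $9/16$.

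Replace $w$ by a uniform string, and then replace $c_s$ by a random function. Each step changes this probability negligibly. In the resulting experiment the probability is at most $\frac12+o(1)$, a contradiction. Thus $f(\mathcal C)$ is not efficiently learnable in any of the three models.

*Learnability of $\mathcal O(\mathcal C)$.* Let $F=h(g_1,\dots,g_k)$ with $h\in\mathcal O$. Call $F(w,\cdot)$ the *slice* at $w$. The target involves at most $k$ tags, and all other slices equal a single constant $b$.

The slice at an involved tag $w$ is $h'(g_{w,1},\dots,g_{w,t})$ for a projection $h'$ of $h$. If $h'(z^0)\ne h'(z^1)$ for every color $(z^0,z^1)$, then $h'$ is $f$ or $1-f$, contrary to our assumption. So some color is ignored. Every slice is therefore 1-deficient, and Claim 6 applies to it.

With equivalence queries, guess $b$ and predict it on every slice where no counterexample has appeared. When the first counterexample appears in a slice, start a copy of the learner of Claim 6 there. Use that copy's current hypothesis on the slice, and pass it the later counterexamples from the slice. Each copy receives polynomially many counterexamples. If more than $k$ copies are started, restart with the other value of $b$.

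With statistical queries, do the following for both values of $b$. Run the prefix search of Claim 5 on the first component, for the event $F\ne b$, with tolerance $\epsilon/(12k)$. It finds every slice in which this event has mass at least $\epsilon/(4k)$, and only slices of mass at least $\epsilon/(12k)$. Queries to the conditional distribution on such a slice can be simulated by taking quotients, with inverse polynomial tolerance. Learn each of these slices to conditional error $\epsilon/4$, and predict $b$ elsewhere. For the correct $b$, the total error is at most $\epsilon/2$. Estimate the errors of the two hypotheses to within $\epsilon/4$, and output the one with the smaller estimate.

Either algorithm also gives a PAC learner. $\square$

For example, under the same assumption there is a class of constant VC-dimension for which every monotone function of any number of concepts is efficiently learnable, but the set difference of two concepts is not.

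**Remark:** We do not know a deterministic construction of the seed. We also do not know whether the classification of Theorem 4 holds for SQ algorithms with unlimited computation. For those algorithms we have proved only the separations of Section 4.

## References

[A88] D. Angluin, "Queries and Concept Learning", *Machine Learning* 2, 1988.

[ABMS20] N. Alon, A. Beimel, S. Moran, and U. Stemmer, "Closure Properties for Private Classification and Online Prediction", *COLT*, 2020.

[BBK97] S. Ben-David, N. H. Bshouty, and E. Kushilevitz, "A Composition Theorem for Learning Algorithms with Applications to Geometric Concept Classes", *STOC*, 1997.

[BGMST96] N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri, and H. Tamaki, "Noise-Tolerant Distribution-Free Learning of General Geometric Concepts", *STOC*, 1996.

[Bil95] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, 1995.

[BIPSW18] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, and D. J. Wu, "Exploring Crypto Dark Matter", *TCC*, 2018.

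[Blu94] A. Blum, "Separating Distribution-Free and Mistake-Bound Learning Models over the Boolean Domain", *SIAM J. Comput.* 23, 1994.

[BMT19] M. Bun, N. S. Mande, and J. Thaler, "Sign-Rank Can Increase Under Intersection", *ICALP*, 2019.

[DGJSV10] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola, "Bounded Independence Fools Halfspaces", *SIAM J. Comput.* 39, 2010.

[DGR99] S. Decatur, O. Goldreich, and D. Ron, "Computational Sample Complexity", *SIAM J. Comput.* 29, 1999.

[ELSW07] A. Elbaz, H. K. Lee, R. Servedio, and A. Wan, "Separating Models of Learning from Correlated and Uncorrelated Data", *JMLR* 8, 2007.

[Fel17] V. Feldman, "A General Characterization of the Statistical Query Complexity", *COLT*, 2017.

[GGKM21] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, "Near-Tight Closure Bounds for the Littlestone and Threshold Dimensions", *ALT*, 2021.

[GGM86] O. Goldreich, S. Goldwasser, and S. Micali, "How to Construct Random Functions", *JACM* 33, 1986.

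[GS99] V. Guruswami and M. Sudan, "Improved Decoding of Reed–Solomon and Algebraic-Geometry Codes", *IEEE Trans. Inf. Theory* 45, 1999.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A Pseudorandom Generator from Any One-Way Function", *SIAM J. Comput.* 28, 1999.

[Kea98] M. Kearns, "Efficient Noise-Tolerant Learning from Statistical Queries", *JACM* 45, 1998.

[KLNRS11] S. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What Can We Learn Privately?", *SIAM J. Comput.* 40, 2011.

[KLV94] M. Kearns, M. Li, and L. Valiant, "Learning Boolean Formulas", *JACM* 41, 1994.

[KS07] A. Klivans and A. Sherstov, "Unconditional Lower Bounds for Learning Intersections of Halfspaces", *Machine Learning* 69, 2007.

[KV03] R. Koetter and A. Vardy, "Algebraic Soft-Decision Decoding of Reed–Solomon Codes", *IEEE Trans. Inf. Theory* 49, 2003.

[Nao91] M. Naor, "Bit Commitment Using Pseudorandomness", *J. Cryptology* 4, 1991.

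[Pat26] S. Patel, "A Separation Between Distribution-Free SQ Learning and Dimension Complexity", arXiv:2609.19780, 2026.

[Tie24] S. Tiegel, "Improved Hardness Results for Learning Intersections of Halfspaces", *COLT*, 2024.

## A Statistical Query Learning of Compositions in VC-Dimension One

Here we show that the dimension in Theorem 2 cannot be lowered. The algorithm need not be computationally efficient. This suffices, because the lower bound of Theorem 2 holds against unlimited computation.

**Theorem 5** *Let $\mathcal C$ have VC-dimension at most 1 over a finite domain $X$. For every $m$, the class $\mathcal C^m$ is SQ learnable under every distribution, with the number of queries and the inverse tolerance polynomial in $m$, $\log|X|$ and $1/\epsilon$.*

**Proof:** We use the tree representation of Welzl and Woeginger, described in [BBK97, Appendix A]. Fix $g\in\mathcal C$, and let $V_x=\{c\in\mathcal C:c(x)\ne g(x)\}$. No pair of points is shattered, so any two of these sets are nested or disjoint. List the points by decreasing $|V_x|$. If $V_x\ne\emptyset$, let the parent of $x$ be the last earlier point $x'$ with $V_{x'}\supseteq V_x$, if there is one. In the resulting forest, each set $\{x:c(x)\ne g(x)\}$ is empty or is a path starting at a root.

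Take the standard heavy path decomposition, in which each internal node is joined to a child with a largest subtree. A path from a root meets at most $1+\log_2|X|$ heavy paths. Order $X$ by listing the heavy paths one after another. Then move the points with $g(x)=1$ to the end, keeping their relative order. Along this order each concept changes value at most $4\log_2|X|+5$ times. A target in $\mathcal C^m$ therefore changes value at most $L=m(4\log_2|X|+5)$ times.

Put $M=L\lceil\log_2|X|\rceil+1$, and use tolerance $\tau=\epsilon/(3M)$. Starting from all of $X$, estimate the mass of each label in the current interval. If both estimates are at least $2\tau$, bisect the interval and recurse. Otherwise some label has an estimate below $2\tau$, and we predict the other label on the interval.

A bisected interval contains both labels, so at most $L$ intervals are bisected at each depth. There are thus at most $M$ final intervals, and each contributes error less than $3\tau$. The total error is at most $\epsilon$, and the number of queries is $O(M)$. $\square$
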